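\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Sufficient Statistics for Hinge-Based AUC Optimization\\ Have Exponential Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several one-pass methods for maximizing the area under the ROC curve (AUC) replace each class by the averages of a few features. This loses nothing for the square loss, and Luo, Cheng and Zhang asked whether such a summary can also keep the advantages of the hinge loss. We determine how many averages this takes, up to a constant in the exponent. Suppose that the data lie in the unit ball of $\R^p$ and that a linear scorer of norm at most $1/\gamma$ has pairwise hinge loss at most $\eta$. To guarantee AUC loss $\eps\ge4\eta$, moments of order $\Theta(K)$ are necessary and sufficient, where
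\[
K=\frac{\ln(1/\eps)}{\sqrt\gamma}+\frac{\ln^2(1/\eps)}{\gamma\ln(1/\eta)}.
\]
For $p\ge6$ and small $\gamma$, the least number of averages over all choices of features is
\[
\exp\Theta\Big(\ln p+p\ln\big(1+\min\{K/p,\,1/\gamma\}\big)\Big).
\]
The lower bound allows unbounded and discontinuous features, averages known to infinite precision, and arbitrary nonlinear scorers. It is exponential even on perfectly separable data. The upper bound is attained by a convex worst-case hinge surrogate, which yields an online algorithm with a guarantee on the true AUC loss for every stream.
\end{abstract}

\noindent\textbf{Keywords:} AUC maximization, sufficient statistics, surrogate loss function, moment problem, online learning

\section{Introduction}

The AUC of a scoring function is the probability that it places a random positive instance above a random negative one. It is a standard criterion when the classes are imbalanced. Because it is defined on pairs, a learner that reads a stream must compare each new instance with the whole history of the opposite class, and so must decide what to remember about that history.

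One approach is to remember instances. Buffer methods keep a random sample of each class and can then use any pairwise loss, including the hinge loss \citep{Zhao2011,Kar2013}. The other is to remember averages. The pairwise square loss depends only on the class means and covariances \citep{Gao2016}, and its structure also leads to saddle-point algorithms \citep{Ying2016}. Averages are deterministic, do not depend on the order of the data, and can be merged across data sets or corrected after a deletion. The square loss, however, lacks the basic guarantee of the hinge loss: if some linear scorer separates the classes with a margin, or nearly does, then minimizing the hinge loss produces an AUC close to one.

\citet{Luo2025} asked whether a statistically sufficient reformulation can keep the advantages of the hinge loss without storing instances. They proposed a surrogate $\psi_M$ that bounds the hinge loss over all data sets with the observed mean and covariance, and they proved logarithmic regret with respect to the regularized surrogate. This leaves open whether the guarantee of the hinge loss survives. If it does not, one would like to know whether higher moments, or better features, restore it.

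We answer both questions. Our contributions are the following.
\begin{enumerate}
\item We determine the least dimension of a statistic that preserves the hinge guarantee, up to a constant in the exponent, jointly in the input dimension, margin, noise and accuracy (Theorem~\ref{thm:main}). In high dimension and at fixed accuracy, its dependence on the margin $\gamma$ is $\exp\Theta(\gamma^{-1/2})$ for separable data and $\exp\Theta(\gamma^{-1})$ for constant noise. The only assumption on the features is measurability.
\item We determine the order of moments required, up to a constant factor (Theorem~\ref{thm:order}). In particular, means and covariances cannot guarantee an AUC above $1/2+O(\gamma)$, even on separable data in the plane.
\item We construct convex surrogates that attain these bounds. Online gradient descent on them has logarithmic regret in the regularized setting. With a constant step size it controls the cumulative AUC loss itself (Theorem~\ref{thm:online}).
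\end{enumerate}

Section~\ref{sec:problem} defines the problem and states the main results. Section~\ref{sec:surrogate} constructs the surrogates, Section~\ref{sec:online} gives the online algorithm, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{AUC Optimization from Class Statistics}\label{sec:problem}

A \emph{problem} is a pair $D=(D^+,D^-)$ of Borel probability measures on the unit ball $\B\subset\R^p$, for example the empirical distributions of two classes. Let $X^+\sim D^+$ and $X^-\sim D^-$ be independent. The AUC loss of a Borel scorer $f:\B\to\R$ and the pairwise hinge loss of a vector $w$ are
\[
R_D(f)=\Pr\{f(X^+)\le f(X^-)\},\qquad H_D(w)=\E\big(1-w\cdot(X^+-X^-)\big)_+ .
\]
We identify $w$ with the scorer $x\mapsto w\cdot x$, so $R_D(w)\le H_D(w)$. Throughout,
\[
0<\gamma\le\tfrac14,\qquad 0<\eps\le\tfrac14,\qquad 0\le\eta\le\eps/4,
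\]
and $\cD$ is the set of problems for which some $w$ with $\|w\|\le1/\gamma$ has $H_D(w)\le\eta$. The case $\eta=0$ is that of classes separated by a gap of width $\gamma$. Hinge minimization achieves AUC loss at most $\eta$ on every problem in $\cD$. We ask for the weaker guarantee $\eps$ from a summary.

\begin{definition}
A \emph{statistic} of dimension $m$ is a Borel map $h:\B\to\R^m$. Its value on $D$ is $h(D)=(\E_{D^+}h,\E_{D^-}h)$, defined whenever $h$ is integrable under both classes. It is \emph{sufficient} if some decoder, possibly randomized, maps $h(D)$ to a scorer $f$ with $\E R_D(f)\le\eps$ for every $D\in\cD$ on which $h(D)$ is defined. We write $m^\star$ for the least dimension of a sufficient statistic.
\end{definition}

The statistic and the decoder may depend on $p,\gamma,\eps,\eta$. The decoder receives $h(D)$ exactly and has unlimited computing power. Put $L=\ln(1/\eps)$ and $M=\ln(1/\eta)$, with $M=\infty$ if $\eta=0$, and define
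\begin{equation}\label{eq:K}
K=K(\gamma,\eps,\eta)=\frac{L}{\sqrt\gamma}+\frac{L^2}{\gamma M},\qquad
\chi=\min\Big\{\frac Kp,\frac1\gamma\Big\},\qquad
\Gamma=p\ln(1+\chi).
\end{equation}

\begin{theorem}[Dimension of a Sufficient Statistic]\label{thm:main}
There are absolute constants $c,C,\gamma_0>0$ such that, for all $p\ge6$ and $\gamma\le\gamma_0$,
\[
\max\{p,\,e^{c\Gamma}\}\ \le\ m^\star\ \le\ p\,e^{C\Gamma}.
\]
\end{theorem}

\begin{theorem}[Order of Moments]\label{thm:order}
For every $p\ge2$, the least $k$ for which the monomials of degree at most $k$ form a sufficient statistic is $\Theta(K)$. Moreover, for every $k\ge1$, every decoder that uses these monomials has expected AUC loss at least $\frac12-240k^2\gamma$ on some problem separated by a gap of width $\gamma$.
\end{theorem}

Table~\ref{tab} lists some special cases. All lower bounds remain valid when a tie counts as half an error.

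\begin{table}[ht]
\centering
\caption{Special cases of Theorem~\ref{thm:main}, up to constant factors.}\label{tab}
\medskip
\begin{tabular}{|l|l|}
\hline
Regime & $\ln m^\star$\\ \hline
$p\ge K$, separable data & $\ln p+\gamma^{-1/2}\ln(1/\eps)$\\
$p\ge K$, fixed $\eps$ & $\ln p+\gamma^{-1/2}+1/(\gamma\ln(1/\eta))$\\
$p\ge K$, $\eps=4\eta$ & $\ln p+\gamma^{-1}\ln(1/\eta)$\\
$p\le\gamma^{-1/4}$, any $\eps$ and $\eta$ & $p\ln(1/\gamma)$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Related Works.}
The worst-case hinge loss under a mean and a variance goes back to \citet{Scarf1958}. \citet{Bertsimas2005} treat higher moments by semidefinite programming. Learning from a fixed vector of feature averages is the subject of compressive learning \citep{Gribonval2021}, and \citet{Huggins2017} use polynomial approximation to obtain approximately sufficient statistics for smooth losses.

The closest lower bound is that of \citet{Dagan2020}. For every $r<1$ and $p\ge\gamma^{-2-2r/5}$, they show that learning a halfspace with margin $\gamma$ requires $\exp\Omega(\gamma^{-2r/5})$ non-adaptive statistical queries. These are averages of \emph{bounded} features, each perturbed by up to $\exp(-c\gamma^{-2r/5})$. We use their idea of placing two distributions with matching moments in two blocks of coordinates and swapping the blocks. The perturbation is essential to their argument, because the exact average of one generic feature distinguishes all members of any fixed finite family of distributions. For exact averages, the hard problems must be built from the statistic. Our main new step, Lemma~\ref{lem:exchange} and its use in Theorem~\ref{thm:lower}, does this while preserving perfect separability.

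\citet{Daniely2014} prove lower bounds for arbitrary feature maps when the classifier is linear in the features and minimizes a convex loss. We borrow their use of spherical harmonics. \citet{Edmonds2022} characterize agnostic learning and realizable refutation from perturbed averages by factorization norms, using a one-sided surrogate for the latter. One-sided polynomial approximation also appears in reliable learning \citep{Kanade2014}. Polynomials of degree about $\gamma^{-1/2}$ and $\gamma^{-1}$ were used for margin problems by \citet{Klivans2008} and \citet{Shalev2011}, respectively. Lemma~\ref{lem:majorant} interpolates between these two scales.

Algorithms that retain instances fall outside our model. They include the streaming methods of \citet{Andoni2020} and the moment-constrained reweighted hinge learner of \citet{Li2026}. Stochastic gradient descent on $O(1/(\gamma\eps)^2)$ randomly retained pairs achieves expected AUC loss $\eps$ on $\cD$. Theorem~\ref{thm:main} therefore gives an exponential gap between remembering instances and remembering averages.

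\medskip
\noindent\textbf{Notations.}
We write $u_+=\max\{u,0\}$ and $\|\cdot\|$ for the Euclidean norm. The unit sphere of $\R^d$ is $\Sp^{d-1}$, and $T_j$ is the Chebyshev polynomial of degree $j$. For measures, $\alpha\le\mu$ means that $\mu-\alpha$ is nonnegative. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Let $\varphi(z)=z+\sqrt{z^2-1}$, with the branch satisfying $|\varphi|\ge1$. We use Bernstein's inequality: a polynomial $f$ of degree at most $k$ with $|f|\le1$ on $[-1,1]$ satisfies
\begin{equation}\label{eq:bernstein}
|f(z)|\le|\varphi(z)|^k\le e^{k|z|}\qquad(z\in\mathbb C).
\end{equation}

\section{Statistic-Based Surrogate Loss Function}\label{sec:surrogate}

\subsection{Worst-Case Hinge Loss for a General Statistic}

A \emph{surrogate based on $h$} is a measurable function $\psi(f;x,y,s)$ of an example $(x,y)$ and a vector $s\in\R^m$, defined for each $f$ in some class of scorers, that bounds the aggregated $0/1$ loss against the opposite class:
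\begin{equation}\label{eq:valid}
\psi(f;x,y,\E_Qh)\ \ge\ Q\{x':y(f(x)-f(x'))\le0\}
\end{equation}
for every distribution $Q$ on $\B$ under which $h$ is integrable. The square-based and hinge-based surrogates of \citet{Luo2025} are examples, with $h(x)=(x,xx^\top)$. Their worst-case construction extends to any bounded statistic:
\begin{equation}\label{eq:psi}
\psi_h(w;x,y,s)=\sup\Big\{\E_Q\big(1-y\,w\cdot(x-X)\big)_+\ :\ Q\text{ on }\B,\ \E_Qh=s\Big\}.
\end{equation}
This function satisfies \eqref{eq:valid}, and it is convex and $2$-Lipschitz in $w$. The task is to choose $h$ so that $\psi_h$ is small whenever the true hinge loss is small.

\subsection{Statistics That Preserve the Hinge Guarantee}

Let $B=\min\{\eps/(2\eta),\,e^K\}$. Then $B\ge2$ and $B\eta\le\eps/2$.

\begin{theorem}[Low-Dimensional Bound for the Hinge Loss]\label{thm:upper}
There is a bounded statistic $h$ of dimension at most $p\,e^{C\Gamma}$ with the following property. For every $\|w\|\le1/\gamma$ there is a matrix $A_w$ such that, for all $x,x'\in\B$,
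\begin{equation}\label{eq:sandwich}
\big(1-2w\cdot(x-x')\big)_+\ \le\ h(x)^\top A_w\,h(x')\ \le\ \frac\eps2+B\big(1-w\cdot(x-x')\big)_+ .
\end{equation}
The monomials up to some degree $k=O(K)$ also satisfy \eqref{eq:sandwich}.
\end{theorem}

The proof rests on a polynomial that is accurate on well-ranked pairs and may overshoot by a factor $B$ on the others. The permitted overshoot lowers the degree.

\begin{lemma}[Polynomial Majorant]\label{lem:majorant}
Let $\Lambda\ge1$, $0<\eps\le1/4$ and $B\ge2$. There is a polynomial $r$ of degree
\[
O\Big(\sqrt\Lambda\,\ln\frac1\eps+\frac{\Lambda\ln^2(1/\eps)}{\ln(B/\eps)}\Big)
\]
such that $r(u)\ge(2u-1)_+$ for all $u\in\R$, and $r(u)\le\eps+Bu_+$ for $|u|\le\Lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $u=1-w\cdot(x-x')$. Then $|u|\le3/\gamma$, and the left side of \eqref{eq:sandwich} is $(2u-1)_+$. Apply Lemma~\ref{lem:majorant} with $\Lambda=3/\gamma$ and accuracy $\eps/4$. Since $\ln(4B/\eps)\ge\min\{M,K\}$ and $L^2/(\gamma K)\le L/\sqrt\gamma$, the polynomial $r$ has degree $k=O(K)$. We give three constructions.

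\emph{Moments.} The function $r(u)$ is a bilinear form in the monomials of degree at most $k$ in $x$ and in $x'$. This proves the last assertion. There are $\binom{p+k}{p}\le(e(1+k/p))^p$ such monomials, which is $e^{O(\Gamma)}$ when $1\le K/p\le1/\gamma$.

\emph{Histograms.} Suppose that $K/p>1/\gamma$. Round each point to the nearest point of a $(\gamma/8)$-net of $\B$, and let $h$ list the indicators of the resulting cells. There are at most $(1+16/\gamma)^p=e^{O(\Gamma)}$ cells. Rounding $x$ and $x'$ changes $u$ to some $\hat u$ with $|\hat u-u|\le1/4$. The function $(2\hat u-\frac12)_+$ is a bilinear form in $h(x)$ and $h(x')$, and it lies between $(2u-1)_+$ and $2u_+$.

\emph{Compressed moments.} Suppose that $K<p$, so $\Gamma\ge K\ln2$. The polynomial $t\mapsto r(1-t/\gamma)$ is bounded on $[-1,1]$ by $1+2B/\gamma=e^{O(K)}$. By \eqref{eq:bernstein} and Cauchy's estimate, its coefficients are at most $e^{O(K)}$ in absolute value. With $z=\gamma w\in\B$, the binomial theorem gives
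\[
r(u)=\sum_{i+j\le k}a_{ij}(z\cdot x)^i(z\cdot x')^j,\qquad\sum_{i,j}|a_{ij}|\le S,\qquad 1\le S=e^{O(K)}.
\]
Let $\delta=\eps/(24S)$, and take a $\delta/(4k)$-net of $\B$ with $e^{O(pK)}$ points. By the lemma of \citet{Johnson1984}, any $N\ge2$ vectors of norm at most one can be mapped to dimension $O(\delta^{-2}\ln N)$ with all inner products preserved to within $\delta/2$. Apply this, for each $j\le k$, to the $j$-th tensor powers of the net points, and compose with rounding to the net. We obtain maps $v_j$ on $\B$, each of dimension $p\,e^{O(K)}$, with
\[
|v_j(z)\cdot v_j(x)-(z\cdot x)^j|\le\delta\qquad(z,x\in\B).
\]
Let $h=(1,v_0,\dots,v_k)$. Since $3S\delta=\eps/8$, the bilinear form
\[
\frac\eps8+\sum_{i,j}a_{ij}\big(v_i(z)\cdot v_i(x)\big)\big(v_j(z)\cdot v_j(x')\big)
\]
lies between $r(u)$ and $r(u)+\eps/4$. Hence it satisfies \eqref{eq:sandwich}.
\end{proof}

\subsection{Properties of the Surrogate Loss}\label{sec:properties}

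Let $h$ satisfy \eqref{eq:sandwich}. The expectation of the middle term in either argument depends only on the average of $h$. Therefore, for every distribution $Q$ on $\B$ and every $\|w\|\le1/\gamma$,
\begin{equation}\label{eq:transfer}
\psi_h(2w;x,y,\E_Qh)\ \le\ \frac\eps2+B\,\E_Q\big(1-y\,w\cdot(x-X)\big)_+ .
\end{equation}
Both classes can also be summarized at once. The convex function
\[
\bar H(v)=\sup\{H_{D'}(v):h(D')=h(D)\}
\]
depends only on $h(D)$, and \eqref{eq:sandwich} gives $\bar H(2w)\le\eps/2+BH_D(w)$. If $D\in\cD$ and $\hat v$ minimizes $\bar H$ over $\|v\|\le2/\gamma$, then
\[
R_D(\hat v)\le H_D(\hat v)\le\bar H(\hat v)\le\eps/2+B\eta\le\eps .
\]
Thus $h$ is sufficient, with a linear scorer. This proves the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:order}.

For monomials there is also a semidefinite version of the surrogate. With $\ell(X)=1-y\,w\cdot(x-X)$, take the infimum of $\E_Qq$ over polynomials $q$ of degree at most $k$ such that $q$ and $q-\ell$ are sums of squares. This value is convex in $w$ and is at least $\psi_h$. It still satisfies \eqref{eq:transfer}, because $r(u)$ and $r(u)-(2u-1)$ are nonnegative on all of $\R$ and hence are sums of squares.

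\section{Online AUC Maximization Based on Sufficient Statistics}\label{sec:online}

Consider a stream $(x_t,y_t)\in\B\times\{-1,+1\}$. Let $Q_t$ be the empirical distribution of the earlier instances with label $-y_t$. The AUC loss, hinge loss and surrogate loss in round $t$ are
\begin{align*}
R_t(w)&=Q_t\{x:y_t\,w\cdot(x_t-x)\le0\},\\
H_t(w)&=\E_{Q_t}\big(1-y_t\,w\cdot(x_t-X)\big)_+,\\
\Psi_t(w)&=\psi_h(w;x_t,y_t,\E_{Q_t}h).
\end{align*}
All three are zero if there is no such instance. We have $R_t\le H_t\le\Psi_t$.

\subsection{Online Gradient Descent Algorithm}

Let $Z_t\subset\R\times\R^p$ be the closure of the set of pairs
\[
\big(\E_Q\phi(X),\ -y_t\,\E_Q[\phi(X)(x_t-X)]\big),
\]
where $\phi:\B\to[0,1]$ is Borel and $\E_Qh=\E_{Q_t}h$. Put $Z_t=\{0\}$ if the opposite class is empty. Then
\begin{equation}\label{eq:support}
\Psi_t(w)=\max_{(\pi,g)\in Z_t}(\pi+g\cdot w),\qquad\|g\|\le2\pi\le2\ \text{ for }(\pi,g)\in Z_t .
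\end{equation}
Algorithm~\ref{alg} keeps only $w_t$, the two class counts and the two class averages of $h$.

\begin{algorithm}[ht]
\caption{Online AUC maximization with a statistic $h$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Regularization parameter $\lambda\ge0$ and step sizes $\tau_t$.
\STATE Set $w_1=0$, $N^+=N^-=0$ and $s^+=s^-=0$.
\FOR{$t=1,\dots,T$}
\STATE Receive $(x_t,y_t)$. Using $s^{-y_t}$, find a maximizer $(\pi_t,g_t)$ in \eqref{eq:support} at $w=w_t$.
\STATE Set $w_{t+1}=(1-\tau_t\lambda)w_t-\tau_tg_t$.
\STATE Increase $N^{y_t}$ by one, and add $(h(x_t)-s^{y_t})/N^{y_t}$ to $s^{y_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}[Online Guarantees]\label{thm:online}
Let $h$ satisfy \eqref{eq:sandwich}. The following hold for every stream.
\begin{enumerate}
\item If $\lambda>0$ and $\tau_t=1/(\lambda t)$, the regret with respect to the losses $\frac\lambda2\|w\|^2+\Psi_t(w)$ is at most $8(1+\ln T)/\lambda$.
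\item If $\lambda=0$, $\tau_t=1/2$, and some $\|w\|\le1/\gamma$ has $\sum_{t\le T}H_t(w)\le\eta T$, then
\[
\sum_{t=1}^TR_t(w_t)\ \le\ \sum_{t=1}^T\Psi_t(w_t)\ \le\ 2\eps T+\frac{16}{\gamma^2}.
\]
\end{enumerate}
\end{theorem}

The first part has the form of the guarantee of \citet{Luo2025}. In the second, both the assumption and the conclusion concern the original pairwise losses.

\section{Lower Bounds for Arbitrary Statistics}\label{sec:lower}

\subsection{Confusable Problems}

Call $D_1,D_2\in\cD$ \emph{confusable for $h$} if $h(D_1)=h(D_2)$ and there are measures $\alpha,\beta$, each of mass greater than $\sqrt{2\eps}$, with
\[
\alpha\le D_1^+,\qquad\alpha\le D_2^-,\qquad\beta\le D_1^-,\qquad\beta\le D_2^+ .
\]
The two problems have the same summary, but they require $\alpha$ and $\beta$ to be ranked in opposite orders.

\begin{lemma}\label{lem:confusable}
If $D_1,D_2$ are confusable for $h$, then $h$ is not sufficient. Moreover, every surrogate based on $h$ satisfies
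\[
\E_{X\sim D_1^y}\,\psi\big(f;X,y,\E_{D_1^{-y}}h\big)>\eps
\]
for every scorer $f$ in its domain and both labels $y$.
\end{lemma}

\begin{proof}
For every $f$,
\[
R_{D_1}(f)+R_{D_2}(f)\ge(\alpha\otimes\beta)\{f(x)\le f(x')\}+(\alpha\otimes\beta)\{f(x')\le f(x)\}\ge\alpha(\B)\beta(\B)>2\eps .
\]
A decoder has the same output distribution on both problems, so it fails on one of them. For the second claim with $y=+1$, apply \eqref{eq:valid} with $Q=D_2^-$. The expectation is at least $(\alpha\otimes\alpha)\{f(x)\le f(x')\}\ge\alpha(\B)^2/2>\eps$. The case $y=-1$ uses $D_2^+$ and $\beta$.
\end{proof}

The second claim covers the setting of \citet{Luo2025}, in which the current instance is known exactly and only the opposite class is summarized.

\subsection{Lower Bound for Moments}

\begin{lemma}[Matching Moments]\label{lem:twins}
There is an absolute constant $c_0\in(0,1)$ with the following property. For every integer $0\le k\le c_0K(\gamma,\eps,\eta)$ there are probability measures $P,Q$ on $[-\frac12,\frac12]$ with equal moments up to order $k$ such that
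\begin{equation}\label{eq:twins}
P\{\gamma\}\ge\theta,\qquad Q\{-\gamma\}\ge\theta,\qquad\E_{s\sim P}(1-s/\gamma)_+\le\eta,
\end{equation}
where $\theta^4\ge3\eps$. If $k\ge1$ and $8k^2\gamma\le1$, such measures also exist with $\eta=0$ and $\theta=1/(1+120k^2\gamma)$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:order}]
Work in the first two coordinates. Let $D_1^+=P\otimes Q$ and $D_2^+=Q\otimes P$, and let $D_j^-$ be the reflection of $D_j^+$ through the origin. The two problems have equal moments up to order $k$. By convexity and \eqref{eq:twins}, $H_{D_j}(e_j/(2\gamma))\le\eta$, where $e_j$ is the $j$-th coordinate vector. So both lie in $\cD$. Take $\alpha$ and $\beta$ to be atoms of mass $\theta^2$ at $(\gamma,-\gamma)$ and $(-\gamma,\gamma)$. If $k\le c_0K$, the problems are confusable.

In general, the proof of Lemma~\ref{lem:confusable} gives expected loss at least $\theta^4/2$ on one of the two problems. If $8k^2\gamma\le1$, the last part of Lemma~\ref{lem:twins} makes this at least $\frac12-240k^2\gamma$. Otherwise that bound is negative.
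\end{proof}

\subsection{Lower Bound for General Features}

\begin{theorem}[Small Statistics Have Confusable Problems]\label{thm:lower}
There are absolute constants $c,\gamma_0>0$ such that, for $p\ge6$ and $\gamma\le\gamma_0$, every statistic of dimension $m<\max\{p,e^{c\Gamma}\}$ has a confusable pair of problems.
\end{theorem}

Together with Lemma~\ref{lem:confusable}, this completes the proof of Theorem~\ref{thm:main}. The argument has three ingredients. First, on most points, $h$ is a combination with bounded coefficients of its values at a few reference points. Second, a random rotation makes the averages of these coefficients nearly equal on two hard problems. The difference that remains is a small signed mass on the reference points. We cannot simply add that mass, because the reference points may lie on the wrong side of the separating hyperplanes. The third ingredient moves it to the correct side without changing its $h$-integral.

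The first ingredient is Auerbach's maximal-volume argument, known in online learning through barycentric spanners \citep{Awerbuch2008}. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients.

\begin{lemma}[Spanning]\label{lem:span}
In any finite list of vectors in $\R^m$, all but at most $m$ are linear combinations of the others with weight at most $m$.
\end{lemma}

\begin{proof}
Choose from the list a basis of its span with maximal volume. By Cramer's rule, every vector in the list has coefficients in $[-1,1]$ in this basis.
\end{proof}

From now on $d=\lfloor p/2\rfloor\ge3$. We work in $\R^d\times\R^d\subseteq\R^p$ and write $x=(x_{[1]},x_{[2]})$. For $a\in\Sp^{d-1}$ and a distribution $P$ on $[-1,1]$, let $P_a$ be the law of $sa+\sqrt{1-s^2}\,\xi$, where $s\sim P$ and $\xi$ is an independent uniform unit vector orthogonal to $a$.

\begin{lemma}[Random Directions]\label{lem:sphere}
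Let $P,Q$ be distributions on $[-\frac12,\frac12]$ with equal moments up to order $k$. Let $a,b$ be independent and uniform on $\Sp^{d-1}$. For every bounded Borel function $\phi$ on $\Sp^{d-1}\times\Sp^{d-1}$,
\[
\E_{a,b}\Big|\int\phi\,d(P_a\otimes Q_b-Q_a\otimes P_b)\Big|\ \le\ 2\Big(1+\frac{k+1}{p}\Big)^{-p/14}\|\phi\|_\infty .
\]
\end{lemma}

For the third ingredient, fix a Borel map $\tilde h:\B\to\R^{\tilde m}$ and $0<\rho\le2^{-17}$. Call a triple $(z,a,b)$ \emph{exchangeable} if $\tilde h(z)$ is a finite linear combination, of weight at most $\tilde m$, of values $\tilde h(x)$ at points $x\in\B$ that satisfy
\begin{equation}\label{eq:ahead}
a\cdot(x-z)_{[1]}\ge2\rho,\qquad b\cdot(x-z)_{[2]}\ge2\rho .
\end{equation}
The set of exchangeable triples is analytic, so its probability is well defined.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $o$ be uniform in the ball of radius $1/8$ about the origin of $\R^{2d}$. Let $a,b$ be uniform on $\Sp^{d-1}$, with $o,a,b$ independent. For every fixed $v\in\R^{2d}$ with $\|v\|\le1/8$,
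\[
\Pr\{(o+v,a,b)\text{ is not exchangeable}\}\ \le\ \tilde m\,(2^{17}\rho)^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part 1. The case $m<p$.}
Choose a Borel set $G\subseteq\Sp^{p-1}$ on which $h$ is bounded and whose complement has smaller measure than a cap $\{x:w\cdot x\ge1/2\}$, where $\|w\|=1$. Let $\mu_w$ be the uniform distribution on the intersection of $G$ with this cap. The map $w\mapsto\E_{\mu_w}h$ from $\Sp^{p-1}$ to $\R^m$ is continuous. By the Borsuk--Ulam theorem, it takes equal values at some $w$ and $-w$. The problems $(\mu_w,\mu_{-w})$ and $(\mu_{-w},\mu_w)$ have zero hinge loss at $w$ and $-w$, respectively. They are confusable, with $\alpha=\mu_w$ and $\beta=\mu_{-w}$.

\medskip\noindent\textbf{Part 2. Parameters.}
Now let $p\le m<e^{c\Gamma}$. Set $\tilde h=(1,h)$, $\tilde m=m+1$, $\gamma_0=2^{-39}$ and
\[
\rho=\frac{2^{-17}}{\sqrt{1+\chi}},\qquad\gamma'=\frac\gamma\rho,\qquad k=\lfloor c_0K(\gamma',\eps,\eta)\rfloor .
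\]
Since $\chi\le1/\gamma$, we have $\gamma'\le2^{17}\sqrt{2\gamma}\le1/4$. Take $P,Q,\theta$ from Lemma~\ref{lem:twins}, with $\gamma'$ in place of $\gamma$.

By \eqref{eq:K}, $(k+1)/p\ge c_0\rho K/p\ge c_0\rho\chi$. We also have $\ln(1+st)\ge s\ln(1+t)$ for $s\in[0,1]$ and $t\ge0$, as well as $1+\chi/\sqrt{1+\chi}\ge\sqrt{1+\chi}$ and $(d-1)/4\ge p/14$. With $c_1=2^{-17}c_0/28$ and $\sigma=e^{-c_1\Gamma}$, these inequalities give
\begin{equation}\label{eq:sigma}
\Big(1+\frac{k+1}p\Big)^{-p/14}\le\sigma,\qquad(2^{17}\rho)^{(d-1)/2}\le\sigma .
\end{equation}
Take $c=c_1/11$. Because $m\ge6$,
\begin{equation}\label{eq:small}
160000\,\tilde m^3\sigma\le m^{11}\sigma\le1 .
\end{equation}

\medskip\noindent\textbf{Part 3. A random pair of problems.}
Draw $o,a,b$ as in Lemma~\ref{lem:exchange}. For $y=\pm1$, let $\mu_1^y$ and $\mu_2^y$ be the laws of $o+y\rho(U,V)$ when $(U,V)$ has law $P_a\otimes Q_b$ and $Q_a\otimes P_b$, respectively. They are supported in $\B$. Define
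\[
\ell_1^y(x)=\Big(1-\frac{y\,a\cdot(x-o)_{[1]}}{\gamma}\Big)_+,\qquad
\ell_2^y(x)=\Big(1-\frac{y\,b\cdot(x-o)_{[2]}}{\gamma}\Big)_+ .
\]
By \eqref{eq:twins}, $\int\ell_j^y\,d\mu_j^y\le\eta$. For $w_1=(a,0)/(2\gamma)$ and $w_2=(0,b)/(2\gamma)$, convexity gives
\begin{equation}\label{eq:split}
\big(1-w_j\cdot(x-x')\big)_+\le\tfrac12\ell_j^+(x)+\tfrac12\ell_j^-(x').
\end{equation}
Call $x\in\B$ \emph{$y$-safe} if $\ell_1^y(x)=\ell_2^y(x)=0$. The point $o+y\rho(a,b)$ is one example.

Let $\mu_A$ be the law of $o+\rho(U,V)$, where $U$ and $V$ are independent and uniform on the unit vectors with $a\cdot U=\gamma'$ and $b\cdot V=-\gamma'$. Let $\mu_B$ be its reflection through $o$. By \eqref{eq:twins},
\begin{equation}\label{eq:common}
\theta^2\mu_A\le\mu_1^+,\qquad\theta^2\mu_A\le\mu_2^-,\qquad\theta^2\mu_B\le\mu_1^-,\qquad\theta^2\mu_B\le\mu_2^+ .
\end{equation}

\medskip\noindent\textbf{Part 4. Reference points.}
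Let $n=200\tilde m$ and $z_i=o+\rho(U_i,V_i)$ for $1\le i\le n$. Here the $U_i,V_i$ are uniform on $\Sp^{d-1}$, independent of each other and of $o,a,b$. Let $G$ be the set of $x\in\B$ for which
\[
\tilde h(x)=\sum_{i=1}^nt_i(x)\tilde h(z_i),\qquad\sum_{i=1}^n|t_i(x)|\le\tilde m
\]
has a solution. Choose the solution of least Euclidean norm, and put $t_i=0$ outside $G$. The set $G$ and the functions $t_i$ are Borel and do not depend on $a,b$. The statistic $h$ is bounded on $G$. With $\Delta_i^y=\int t_i\,d(\mu_1^y-\mu_2^y)$, we have
\begin{equation}\label{eq:residual}
\int_G\tilde h\,d(\mu_1^y-\mu_2^y)=\sum_{i=1}^n\Delta_i^y\,\tilde h(z_i).
\end{equation}
We claim that, with positive probability, all of the following hold:
\begin{enumerate}
\item[(i)] $\mu_A(G)\ge19/20$ and $\mu_B(G)\ge19/20$;
\item[(ii)] $\tilde m\sum_{i,y}|\Delta_i^y|\le1/20$;
\item[(iii)] $(z_i,ya,yb)$ is exchangeable for every $i$ and $y$.
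\end{enumerate}
For (i), averaging $\mu_A$ over $a,b$ gives the law of a further reference point $z_0$. Given $o$, the points $z_0,\dots,z_n$ are independent and identically distributed. Lemma~\ref{lem:span} and symmetry give $\Pr\{z_0\notin G\}\le\tilde m/(n+1)<1/200$. The same holds for $\mu_B$. By Markov's inequality, (i) fails with probability at most $1/5$.

For (ii), condition on $o$ and the $z_i$, and apply Lemma~\ref{lem:sphere} to $(U,V)\mapsto t_i(o+y\rho(U,V))$. By \eqref{eq:sigma}, $\E|\Delta_i^y|\le2\sigma\tilde m$. The left side of (ii) thus has expectation at most $800\tilde m^3\sigma\le1/200$, by \eqref{eq:small}. So (ii) fails with probability at most $1/10$.

For (iii), condition on $(U_i,V_i)$ and use Lemma~\ref{lem:exchange} and \eqref{eq:sigma}. The failure probability is at most $2n\tilde m\sigma=400\tilde m^2\sigma\le1/10$. This proves the claim. Fix an outcome satisfying (i)--(iii).

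\medskip\noindent\textbf{Part 5. Exact correction.}
Every point that satisfies \eqref{eq:ahead} for the triple $(z_i,ya,yb)$ is $y$-safe, because both blocks of $z_i-o$ have norm $\rho$ and $\rho\ge\gamma$. Use (iii) to substitute for each $\tilde h(z_i)$ in \eqref{eq:residual}. By (ii), we obtain a signed measure $\nu^y=\nu^y_+-\nu^y_-$ on finitely many $y$-safe points, of total variation at most $1/20$, such that
\[
\int_G\tilde h\,d(\mu_1^y-\mu_2^y)=\int\tilde h\,d\nu^y .
\]
Hence the nonnegative measures
\[
\mu_1^y|_G+\nu_-^y\qquad\text{and}\qquad\mu_2^y|_G+\nu_+^y
\]
have exactly the same integral of $\tilde h=(1,h)$. In particular they have the same mass, which is at most $21/20$. Add the same atom at a $y$-safe point to both, so that the mass becomes $21/20$, and multiply by $20/21$. Call the results $D_1^y$ and $D_2^y$. Then $h(D_1)=h(D_2)$.

Only safe points were added, so $\int\ell_j^y\,dD_j^y\le20\eta/21$. By \eqref{eq:split}, both problems lie in $\cD$. Finally, let $\alpha=\frac{20}{21}\theta^2\mu_A|_G$ and $\beta=\frac{20}{21}\theta^2\mu_B|_G$. They satisfy the required inequalities by \eqref{eq:common}. By (i), each has squared mass at least $(19/21)^2\cdot3\eps>2\eps$. Thus $D_1$ and $D_2$ are confusable.
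\end{proof}

The theorem also limits nonlinear versions of second-order methods. If the data first pass through a fixed feature map into $\R^q$, their means and covariances are determined by a statistic of dimension $q(q+3)/2$. So $q$ must itself be exponential in $\Gamma$, whatever the feature map.

The hard problems can be taken to be finite weighted data sets. Indeed, the mean of an integrable map into a Euclidean space is a finite convex combination of its values. Apply this to $\alpha$, $\beta$ and the four remainders, with the map that lists $\tilde h$ and the $\ell_j^y$ (in Part~1, list $h$ and keep the points in their caps). Rounding the weights then gives ordinary data sets whose statistics agree to any prescribed precision. Exact agreement cannot be required of unweighted data sets, since one feature with rationally independent values would encode them.

\section{Conclusion}\label{sec:conclusion}

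The guarantee of the pairwise hinge loss can be recovered from class averages by a convex worst-case surrogate. It requires moments of order $\Theta(K)$, and the best possible choice of features requires $\exp\Theta(\ln p+\Gamma)$ averages. Hence no statistic of dimension polynomial in $p$ and $1/\gamma$ is sufficient, even for separable data and a target AUC of $3/4$.

\medskip\noindent\textbf{Future work:} The lower bound concerns features that are fixed in advance and must work for every problem. It limits decoders and the values of surrogates. It is not a regret lower bound for algorithms that choose their features adaptively or learn from each instance as it passes. It would be useful to know how little adaptivity in the features removes the exponential cost. We have not optimized the constants, and we make no claim about the time needed to evaluate \eqref{eq:psi} for compressed moments.

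\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:majorant}}

In this proof $L=\ln(1/\eps)\ge\ln4$ and $M=\ln(B/\eps)$.

\medskip\noindent\textbf{Part 1. A smoothed hinge.}
We use a kernel of Jackson type. For odd $n$, the function $F(t)=\sin(n\arcsin t)/(nt)$ is an even polynomial of degree $n-1$. It satisfies $|F(t)|\le\min\{1,1/(n|t|)\}$ on $[-1,1]$ and $F(t)\ge2/\pi$ for $|t|\le1/n$. For an integer $j\ge2$, let $\kappa=F^{2j}/\int_{-1}^1F^{2j}$, and let $\xi$ have density $\kappa$ on $[-1,1]$. The normalizing integral is at least $(2/n)(2/\pi)^{2j}$, so
\begin{equation}\label{eq:tail}
\Pr\{n|\xi|>s\}\le s\Big(\frac{\pi}{2s}\Big)^{2j}\qquad(s>0).
\end{equation}
The polynomial $\Phi(t)=\int_{-1}^t(t-v)\kappa(v)\,dv$ has degree at most $2jn$ and is convex on $\R$. Its tangent lines at $-1$ and $1$ are $t\mapsto0$ and $t\mapsto t$. Thus
\[
\Phi(t)\ge t_+\quad(t\in\R),\qquad\Phi(t)=\E(t-\xi)_+\quad(|t|\le1).
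\]

\medskip\noindent\textbf{Part 2. The case $M\le28L$.}
Let $A=3\Lambda$, let $n$ be the least odd integer with $n\ge\pi A$, and let $j=\lceil L\rceil+3$. Put $r(u)=A\,\Phi((2u-1)/A)$, so $r(u)\ge(2u-1)_+$. For $|u|\le\Lambda$, \eqref{eq:tail} gives
\[
r(u)\le2u_++\E(A|\xi|-1)_+\le2u_++\int_1^\infty\pi v(2v)^{-2j}\,dv\le Bu_++\eps .
\]
The degree is $O(L\Lambda)=O(L^2\Lambda/M)$.

\medskip\noindent\textbf{Part 3. The case $M>28L$.}
Let $a=\min\{2\Lambda,(M/(28L))^2\}\ge1$. Take $j=2$, and let $n$ be the least odd integer with $n\ge2\Lambda/a$, so $n\le6\Lambda/a$. Write $v=u-\frac14$ and $t=v/(na)$. Then $|t|\le1$ whenever $|u|\le\Lambda$. Define
\[
g=2\Phi'(t),\qquad q=1+n\Phi(t),\qquad J=\lceil9L\sqrt a\,\rceil\le10L\sqrt a,\qquad r=\frac\eps3\,T_J(g)^2\,q .
\]
The degree of $r$ is $O(Jn)=O(L\Lambda/\sqrt a)=O(L\sqrt\Lambda+L^2\Lambda/M)$.

The function $g$ is nondecreasing on $\R$ and takes the values $0,1,2$ at $t=-1,0,1$. Since $\int_{-1}^1F^4\le8/(3n)$, we have $\kappa\ge(3n/8)(2/\pi)^4\ge n/18$ on $[0,1/n]$. Hence
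\begin{equation}\label{eq:g}
g\ge1+\frac{\min\{v,a\}}{9a}\qquad(v\ge0).
\end{equation}
Also $q\ge1+v_+/a$ on $\R$, so $r\ge0$ on $\R$. By \eqref{eq:tail}, $n\E|\xi|\le2+(\pi/2)^4/8<3$. As $\xi$ is symmetric, $q\le3+v_+/a$ for $|u|\le\Lambda$.

For $-\Lambda\le u\le1/4$ we have $g\in[0,1]$ and $q\le3$, so $r\le\eps$. For $1/4<u\le\Lambda$ we have $T_J(g)^2\le T_J(2)^2\le14^J$ and $q\le13u$. Therefore
\[
r\le\tfrac{13}3\,\eps\,14^Ju\le\eps\,e^{28L\sqrt a}\,u\le\eps\,e^Mu=Bu .
\]

It remains to prove $r\ge2u-1$ for $u\ge1/2$. Let $y=2\sqrt{\min\{v,a\}}\ge1$. For $s\in[0,1]$ we have $\cosh\sqrt s\le1+s$, and so $T_J(1+s)\ge\frac12e^{J\sqrt s}$. By \eqref{eq:g},
\[
T_J(g)^2\ge\tfrac14e^{3Ly}\ge\tfrac14\eps^{-3}e^{2(y-1)}\ge\tfrac14\eps^{-3}y^2 .
\]
Moreover $q\ge1+v/a\ge4v/y^2$. Thus $r\ge v/(3\eps^2)\ge2v\ge2u-1$. \qed

\subsection*{Proof of Theorem~\ref{thm:online}}

By \eqref{eq:support}, $g_t$ is a subgradient of $\Psi_t$ at $w_t$, with $\|g_t\|\le2$ and $\|g_t\|^2\le4\pi_t$.

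In the first part, induction gives $\|w_t\|\le2/\lambda$, so $\|\lambda w_t+g_t\|\le4$. Online gradient descent with steps $1/(\lambda t)$ on $\lambda$-strongly convex losses has regret at most $G^2(1+\ln T)/(2\lambda)$ when the subgradients it uses have norm at most $G$ \citep{Hazan2007}. Take $G=4$.

In the second part, telescoping $\|w_t-u\|^2$ as in \citet{Zinkevich2003} gives, for every $u$,
\[
\sum_tg_t\cdot(w_t-u)\le\|u\|^2+\frac14\sum_t\|g_t\|^2\le\|u\|^2+\sum_t\pi_t .
\]
Take $u=4w$. By \eqref{eq:support}, $g_t\cdot w_t=\Psi_t(w_t)-\pi_t$ and $g_t\cdot u\le2\Psi_t(2w)-2\pi_t$. The terms $\pi_t$ cancel, as in the analysis of the perceptron. With \eqref{eq:transfer}, we get
\[
\sum_t\Psi_t(w_t)\le2\sum_t\Psi_t(2w)+16\|w\|^2\le\eps T+2B\eta T+\frac{16}{\gamma^2}\le2\eps T+\frac{16}{\gamma^2}.
\]
This proves the second part. \qed

\subsection*{Proof of Lemma~\ref{lem:twins}}

Let $c_0=1/(8\cdot600^2)$. At least one of the following cases holds. In each we define an interval $I$ and a weight $W$.
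\begin{itemize}
\item Case 1: $k\le2c_0L/\sqrt\gamma$. Let $I=[\gamma,\frac12]$ and $W=1$.
\item Case 2: $\eta>0$ and $k\le2c_0L^2/(\gamma M)$. Let $I=[-\frac12,\frac12]$ and $W(s)=1+(1-s/\gamma)_+/\eta$.
\end{itemize}

\noindent\textbf{Part 1. Duality.}
Suppose that every real polynomial $r$ of degree at most $k$ with $|r|\le W$ on $I$ satisfies
\begin{equation}\label{eq:dual}
|r(-\gamma)-r(\gamma)|\le A .
\end{equation}
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $I$ with $\int W\,d|\nu|\le A$ and $\int r\,d\nu=r(-\gamma)-r(\gamma)$ for all $r$ of degree at most $k$. Then $\delta_\gamma+\nu_+$ and $\delta_{-\gamma}+\nu_-$ have equal moments up to order $k$, and their common mass is at most $1+A$. Add the same atom at $\gamma$ to both, so that the mass becomes $1+A$, and normalize. The resulting $P,Q$ satisfy \eqref{eq:twins} with $\theta=1/(1+A)$. Indeed, the expectation in \eqref{eq:twins} is zero in Case~1 and at most $\eta A/(1+A)$ in Case~2.

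We prove \eqref{eq:dual} with $A=\eps^{-1/4}/20$. Since $\eps\le1/4$, this gives $1+A\le0.758\,\eps^{-1/4}$ and hence $\theta^4\ge3\eps$. Put $f(z)=r(\gamma-z/4)$. In both cases $|f|\le1$ on $[-1,0]$, and the left side of \eqref{eq:dual} is $|f(8\gamma)-f(0)|$. By the Schwarz lemma, it is enough to show that
\begin{equation}\label{eq:disc}
\ln|f(z)|\le L/4\qquad(z\in\mathbb C,\ |z|\le320\gamma).
\end{equation}

\medskip\noindent\textbf{Part 2. Case 1.}
By \eqref{eq:bernstein},
\[
|f(z)|\le|\varphi(1+2z)|^k\le\big(\sqrt{|z|}+\sqrt{1+|z|}\big)^{2k}\le e^{2k\sqrt{|z|}} .
\]
For $|z|\le320\gamma$ the exponent is at most $72c_0L\le L/4$, which proves \eqref{eq:disc}.

The same estimate gives $|f|\le e^2$ on $|z|\le1/k^2$, for any $k\ge1$. If $8k^2\gamma\le1$, the Schwarz lemma yields $|f(8\gamma)-f(0)|\le16e^2k^2\gamma\le120k^2\gamma$. Part~1 with $A=120k^2\gamma$ then proves the last assertion of the lemma.

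\medskip\noindent\textbf{Part 3. Case 2.}
Now $|f(z)|\le1+|z|/(4\gamma\eta)$ on $[-1,1]$. Off this interval, let
\[
\Omega(z)=1+\frac{z}{4\gamma\eta\,\varphi(z)} .
\]
The function $z/\varphi=(1+\varphi^{-2})/2$ has nonnegative real part. Hence $\Omega$ has no zeros, and its boundary values on $[-1,1]$ have modulus at least $(1+|z|/(4\gamma\eta))/\sqrt2$. The function $f/(\varphi^k\Omega)$ is analytic outside $[-1,1]$, including at infinity. The maximum principle gives
\[
|f(z)|\le\sqrt2\,e^{k|z|}\Big(1+\frac{|z|}{4\gamma\eta}\Big)\qquad(z\in\mathbb C).
\]
Let $a=(600M/L)^2$ and $r_0=4\gamma a$. Then $r_0>320\gamma$ and $kr_0\le M$. Since $M\ge\max\{L,2\}$ and $L\ge1$, on $|z|=r_0$ we have
\[
\ln|f(z)|\le M+\ln(2\sqrt2\,a/\eta)\le(4+\ln600)M\le11M .
\]
On the disc $|z|<r_0$ slit along the negative real axis, consider
\[
\omega(z)=\frac4\pi\operatorname{Re}\arctan\sqrt{z/r_0}.
\]
This function is harmonic, equals $0$ on the slit and $1$ on the circle, and satisfies $\omega(z)\le\frac4\pi\sqrt{|z|/r_0}$.

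If $r_0\le1$, then $|f|\le1$ on the whole slit. As $\ln|f|$ is subharmonic, for $|z|\le320\gamma$ we obtain
\[
\ln|f(z)|\le11M\cdot\frac4\pi\sqrt{\frac{80}{a}}=\frac{44\sqrt{80}}{600\pi}\,L<\frac L4 .
\]
If $r_0>1$, then $L/M<1200\sqrt\gamma$, so $k\le2400c_0L/\sqrt\gamma=L/(1200\sqrt\gamma)$. The first estimate of Part~2 uses only $|f|\le1$ on $[-1,0]$, and it gives $\ln|f(z)|\le36k\sqrt\gamma<L/4$ for $|z|\le320\gamma$. This proves \eqref{eq:disc}. \qed

\subsection*{Proof of Lemma~\ref{lem:sphere}}

We use two classical facts \citep[Chapter~2]{Atkinson2012}. First, by the Funk--Hecke formula, averaging over $\{x\in\Sp^{d-1}:a\cdot x=s\}$ defines a contraction of $L^2(\Sp^{d-1})$ that multiplies spherical harmonics of degree $j$ by $G_j(s)$. Here $G_j$ is the Gegenbauer polynomial of degree $j$ with $G_j(1)=1$. Second, Laplace's formula states that
\[
G_j(s)=\E\big(s+\mathrm i\sqrt{1-s^2}\,\zeta\big)^j,
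\]
where $\zeta$ is a coordinate of a uniform point on $\Sp^{d-2}$.

Let $Y=1-\zeta^2$, which has the Beta$(\frac{d-2}2,\frac12)$ distribution. For $|s|\le1/2$,
\[
|G_j(s)|\le\E\big(1-(1-s^2)Y\big)^{j/2}\le\E e^{-3jY/8}.
\]
Let $S$ be an independent Gamma$(\frac{d-1}2)$ variable, so that $SY$ is Gamma$(\frac{d-2}2)$. Put $t=3j/(4(d-1))$. Jensen's inequality in $S$ gives
\[
\E e^{-3jY/8}=\E e^{-t(\E S)Y}\le\E e^{-tSY}=(1+t)^{-(d-2)/2}\le(1+j/p)^{-p/14},
\]
where we used $t\ge j/p$ and $(d-2)/2\ge p/14$.

Let $p_j=\int G_j\,dP$ and $q_j=\int G_j\,dQ$. They lie in $[-1,1]$, and $p_j=q_j$ for $j\le k$. Consider the operator that sends $\phi$ to the integral in the lemma, viewed as a function of $(a,b)$. On products of harmonics of degrees $i$ and $j$, it acts as multiplication by $p_iq_j-q_ip_j$. This number is zero if $i,j\le k$. Otherwise its absolute value is at most $2(1+(k+1)/p)^{-p/14}$. Parseval's identity and the Cauchy--Schwarz inequality finish the proof. \qed

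\subsection*{Proof of Lemma~\ref{lem:exchange}}

We arrange many points so that, seen from any one of them, all the others satisfy \eqref{eq:ahead}. Lemma~\ref{lem:span} then allows only $\tilde m$ exceptions.

Let $u_1,\dots,u_N$ be a maximal subset of $\Sp^{d-1}$ with pairwise distances at least $\sqrt{32\rho}$. A cap of chordal radius $\delta\le1$ has normalized measure at most $\delta^{d-1}$, so $N\ge(32\rho)^{-(d-1)/2}$.

Fix $q\in\R^{2d}$ with $\|q\|\le1/2$. Let $O,O'$ be independent uniformly random orthogonal matrices, and set
\[
(a_i,b_i)=(Ou_i,O'u_i),\qquad x_i=q-\tfrac18(a_i,b_i)\in\B .
\]
For $j\ne i$,
\[
a_i\cdot(x_j-x_i)_{[1]}=b_i\cdot(x_j-x_i)_{[2]}=\frac{1-u_i\cdot u_j}{8}=\frac{\|u_i-u_j\|^2}{16}\ge2\rho .
\]
By Lemma~\ref{lem:span}, applied to $\tilde h(x_1),\dots,\tilde h(x_N)$, at most $\tilde m$ of the triples $(x_i,a_i,b_i)$ fail to be exchangeable. Each $(a_i,b_i)$ has the same law as $(a,b)$. Taking expectations gives
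\begin{equation}\label{eq:fixedq}
\Pr_{a,b}\big\{(q-\tfrac18(a,b),\,a,\,b)\text{ is not exchangeable}\big\}\le\frac{\tilde m}N\qquad(\|q\|\le\tfrac12).
\end{equation}

Now take $q=o+v+\frac18(a,b)$. Given $(a,b)$, this point is uniform in a ball of radius $1/8$ contained in the ball of radius $1/2$ about the origin. The joint law of $(q,a,b)$ is therefore at most $4^{2d}$ times the law under which $q$ is uniform in the larger ball and independent of $(a,b)$. By \eqref{eq:fixedq}, the probability in the lemma is at most
\[
16^d\,\tilde m\,(32\rho)^{(d-1)/2}\le\tilde m\,(2^{17}\rho)^{(d-1)/2},
\]
because $d\le3(d-1)/2$ for $d\ge3$. \qed

\end{document}
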